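# How much randomness does smoothed learning need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai, Samorodnitsky and Teng showed that DNFs are PAC learnable, and decision trees agnostically learnable, in polynomial time over a bounded product distribution whose $n$ biases have been perturbed independently. We determine how many random bits the perturbation must contain, for statistical query (SQ) algorithms.

For PAC learning concepts of size $s\le n$, with inverse-polynomial error and constant confidence, there is a sharp threshold. With $\log_2 s+O(\log\log n)$ bits one can learn in polynomial time. Every perturbation with $\log_2 s-\omega(\log\log n)$ bits leaves the SQ complexity superpolynomial.

Agnostic learning needs exponentially more bits. With $b$ bits, where $C\log^2 n\le b\le n/C$ for a large constant $C$, the best achievable SQ complexity for size-$n$ trees is $n^{\Theta(\log(n/b))}$. The lower bound holds already for a parity with polynomially small noise. When the perturbation comes from a randomly chosen list and is centered at the uniform distribution, the threshold is the mutual information between a perturbation and one example.

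For size-$n$ trees, both impossibility results extend to all polynomial-time algorithms, unless $k$-juntas can be predicted under the uniform distribution by circuits of size $n^{O(1)}$, with an exponent independent of $k$.

## 1 Introduction

No polynomial-time algorithm is known for learning decision trees from uniformly random examples, and among statistical query algorithms [12] there is none [4]. Kalai, Samorodnitsky and Teng [11] found that the difficulty disappears under smoothed analysis [18]. Once the target has been fixed, shift each bias of a product distribution by a small independent random amount. Then DNFs can be PAC learned, and decision trees agnostically learned, in polynomial time. For juntas, the usefulness of generic biases had been observed by Mossel, O'Donnell and Servedio [13].

This explanation of why learning is easy assumes that nature supplies $n$ independent random numbers. One would like to assume less. The biases might be driven by a few latent factors, or the data might come from one of a limited number of environments. We ask how far the randomness in the two theorems can be reduced.

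Later work simplified the DNF algorithm [8] and examined greedy heuristics in the same model [3, 5], keeping the perturbations independent. Arpe and Mossel [1] showed that a few biased distributions, all available to the learner, suffice for juntas. Perturbations with less randomness have been studied for the condition number of a matrix [6, 16]. For learning, we know of no earlier lower bound that applies to every perturbation with a given number of random bits.

### 1.1 Smoothing from a list

Fix a constant $c\in(0,1/2)$, on which all other constants may depend. Logarithms are base 2. Let $\mathcal D_\mu$ be the product distribution on $\{-1,1\}^n$ with mean $\mu$. All means lie in $Q=[c-1,1-c]^n$. A *center* is a point $\bar\mu\in[2c-1,1-2c]^n$.

An adversary picks a center and a target $f:\{-1,1\}^n\to\{-1,1\}$. Then a perturbation $\Delta$ is drawn, and the learner receives $\mu=\bar\mu+\Delta$ and examples $(x,f(x))$ with $x\sim\mathcal D_\mu$. A PAC learner must reach error $\epsilon$ when $f$ belongs to the concept class. An agnostic learner must reach error $\mathrm{opt}+\epsilon$ for every $f$, where $\mathrm{opt}$ is the least error of a decision tree of size $s$, that is, with at most $s$ leaves. Success probabilities include the choice of $\Delta$.

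In [11], $\Delta$ is uniform in $[-c,c]^n$. We say that a perturbation *uses $b$ bits* if it is drawn from a list of at most $2^b$ vectors. The adversary knows the list. Our upper bounds give one list that works for all centers and targets. Our lower bounds allow an arbitrary set $K\subseteq Q$ of possible means, and give one random target that is hard at all of them.

Call a random Boolean function $F$ *$T$-hard at $\mu$* if
$$\mathrm E_F\,\big|\mathrm E_{x\sim\mathcal D_\mu}[\phi(x)F(x)]\big|\le T^{-3}\qquad\text{for every }\phi:\{-1,1\}^n\to[-1,1].$$
An SQ algorithm of *cost* $T$ makes at most $T$ queries of tolerance $1/T$. On a $T$-hard target, it reaches error $1/2-1/T$ with probability at most $2/T$ (Lemma 7).

**Theorem 1.** *Let $n$ be sufficiently large, let $1\le k\le\log n$ be an integer, and let $0\le b\le\log^2 n$. For every $K\subseteq Q$ with $|K|\le2^b$, there is a random decision tree of size at most $2^b(\log n)^{10k}$ that is $n^{k/15}$-hard at every $\mu\in K$.*

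**Theorem 2.** *There is a constant $C$ with the following property. Let $n,s\ge2$, $\epsilon,\delta\in(0,1/2)$, and $M\ge Cs\,\delta^{-1}\log^2(ns/\epsilon\delta)$. Form a list of $M$ independent uniform points of $[-c,c]^n$. With probability at least $1-e^{-s}$, the list is such that, for every center and every $s$-term DNF, a uniformly chosen entry allows learning to error $\epsilon$ with probability at least $1-\delta$ in time $\mathrm{poly}(ns/\epsilon\delta)$.*

The learners in all our upper bounds are SQ algorithms. A size-$s$ tree is an $s$-term DNF, so both theorems apply to both classes. For $s$ and $1/\epsilon$ polynomially bounded and $\delta$ constant, $\log s+O(\log\log n)$ bits suffice and $\log s-\omega(\log\log n)$ bits do not. For example, with $0.99\log n$ bits, size-$n$ trees require SQ cost $n^{\Omega(\log n/\log\log n)}$. With $1.01\log n$ bits they are easy.

### 1.2 Overview of the approach

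**Balancing a tree against a list.** If two bits have the same bias, the outcomes $(1,-1)$ and $(-1,1)$ are equally likely. They cancel when given opposite labels. Hoeffding and Simons [10] and Stout and Warren [19] use such cancellations to decide when to stop tossing a coin of unknown bias.

An arbitrary list has no such symmetry. We replace it by the pigeonhole principle, as in Beck's partial coloring method [2]. When a level of the tree has somewhat more open nodes than there are moments to control, some signed group of them nearly cancels in every low moment under every listed distribution. We close that group and continue. The tree stays narrow, so it can be grown until the remaining nodes have negligible probability. All moments are handled together, and so the length of the list enters the size only once. This is why the constant in front of $\log s$ is 1.

**Sampling a list.** To the accuracy that matters, a DNF and the relevant part of a center have a description of about $s$ bits. A slightly longer random list works against all descriptions, by a union bound of the kind used by Newman [14].

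### 1.3 Part II: Agnostic learning

An agnostic target need not have a short description. It can estimate the perturbation from its own input and place its errors accordingly. This defeats many perturbations besides those drawn from short lists.

Call $K\subseteq Q$ *$b$-simple* if there is a set $\mathcal C\subseteq Q$ of at most $2^b$ points such that every point of $K$ is within Euclidean distance $\sqrt b$ of $\mathcal C$. Any set of $2^b$ points is $b$-simple, and so is a cube of half-width $\sqrt{b/n}$. By the usual volume bound, a subset of an $r$-dimensional affine space is $O(r\log(2n/r))$-simple.

**Theorem 3.** *There is a constant $a>0$ such that the following holds for sufficiently large $n$. Let $2\le s\le n$ and $\log^2n\le b\le an$, and let $K\subseteq Q$ be $b$-simple. There is a random function $F$ that is $s^{a\log(n/b)}$-hard at every $\mu\in K$. It is obtained from a random parity of $\lfloor\log s\rfloor$ variables by flipping its values independently, each with a probability that depends on the point and is at most $s^{-a}$.*

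The parity is a tree of size at most $s$, so $\mathrm E[\mathrm{opt}]\le s^{-a}$. Nevertheless, even weak learning is hard. The exponent is tight.

**Theorem 4.** *There is a constant $C$ with the following property. Let $n,s\ge2$ and $\epsilon,\delta\in(0,1/2)$, and let $b$ be an integer with $C\log^2(ns/\epsilon\delta)\le b\le n$. There is a list of $2^b$ points of $[-c,c]^n$ such that, for every center and every target, a uniformly chosen entry allows agnostic learning of size-$s$ trees with probability at least $1-\delta$ in time*
$$\mathrm{poly}(n/\delta)\cdot(s/\epsilon)^{O(\log(2n/b))}.$$

Thus, for SQ algorithms, the agnostic theorem of [11] requires $\Theta(n)$ random bits. It also fails for every perturbation confined to a subspace of dimension $o(n)$.

For random lists we can identify the constant. Let
$$I=\frac1{2c}\int_{-c}^{c}\Big(1-H\Big(\frac{1+u}2\Big)\Big)\,du,$$
where $H$ is binary entropy. This is the mutual information between a uniform bias in $[-c,c]$ and one bit drawn with that bias.

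**Theorem 5.** *Fix $R>0$ and the center $\bar\mu=0$. Form a list of $\lceil2^{Rn}\rceil$ independent uniform points of $[-c,c]^n$. The following holds with probability $1-o(1)$.*

*(a) If $R>I$, a uniformly chosen entry allows agnostic learning of size-$n$ trees in polynomial time, with $\epsilon=\delta=1/n$, for every target.*

*(b) If $R<I$, some random parity of $\lfloor\log n\rfloor$ variables, with flip probabilities at most $n^{-\Omega(1)}$, is $n^{\Omega(\log n)}$-hard at all but a $1/n$ fraction of the entries.*

Finally, we give evidence that leaving the SQ model does not help. Here a learner may receive polynomial advice depending on $\mu$, and its hypotheses must be evaluable in polynomial time.

**Theorem 6.** *For each $n$, let $\mu$ be drawn from a distribution supported on $K_n\subseteq Q$. Suppose that one of the following holds.*

*(i) $\log|K_n|\le\log n-\omega(\log\log n)$, and size-$n$ trees can be PAC learned with probability $0.9$ in time $\mathrm{poly}(n/\epsilon)$.*

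*(ii) $K_n$ is $o(n)$-simple, and size-$n$ trees can be agnostically learned, for $\epsilon=0.01$, with probability $0.9$ in polynomial time.*

*Then there is a constant $a'$ such that, for every $k$ and all sufficiently large $r$, some randomized circuit of size $r^{a'}$ predicts every $k$-junta $g$ on $r$ variables. That is, given uniform labeled examples and a fresh uniform point $z$, it outputs $g(z)$ with probability at least $3/4$.*

The known junta algorithms have exponents linear in $k$ [13, 20]. Vardi [21] derived hardness of juntas from lattice assumptions, but in the distribution-free model, and we do not use that result.

### 1.4 Organization

Section 1.5 collects notation and the two facts that we take from [11]. Sections 1.6 and 1.7 prove Theorems 1 and 2. Section 2 proves Theorems 3, 4 and 5, with one lemma deferred to Appendix A. Theorem 6 is proved in Appendix B.

### 1.5 Preliminaries

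We write $x_A$ for the restriction of $x$ to $A\subseteq[n]$, and $x^S=\prod_{i\in S}x_i$. For $\mu\in Q$, each value of a bit has probability at most $1-c/2$, and $\sigma_i=\sqrt{1-\mu_i^2}\ge\sqrt c$. The functions $\chi_{S,\mu}(x)=\prod_{i\in S}(x_i-\mu_i)/\sigma_i$ form an orthonormal basis for $\langle f,g\rangle_\mu=\mathrm E_\mu[fg]$. Put $\hat f_\mu(S)=\langle f,\chi_{S,\mu}\rangle_\mu$.

We have $\hat f_\mu(S)=\big(\prod_{i\in S}\sigma_i\big)\mathrm E_\mu[\partial_Sf]$, where $\partial_i f$ is half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. For Boolean $f$, each partial derivative of this expression in $\mu$ is at most $c^{-1/2}$ in magnitude. Hence
$$|\hat f_\mu(S)-\hat f_{\mu'}(S)|\le c^{-1/2}\|\mu-\mu'\|_1\qquad(\mu,\mu'\in Q).\tag{1}$$
Only the coordinates on which $f$ depends need to be counted in the norm.

A statistical query is a function $\psi(x,y)\in[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of $\mathrm E_\mu[\psi(x,f(x))]$. The next argument is standard [4, 12].

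**Lemma 7.** *Let $T\ge1$ and let $F$ be $T$-hard at $\mu$. There is a valid oracle against which every SQ algorithm of cost $T$ outputs a hypothesis of error at most $1/2-1/T$ with probability at most $2/T$.*

*Proof.* Write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. The oracle answers $\mathrm E_\mu[\psi_0]$ whenever this is valid, and answers exactly otherwise.

Fix the algorithm's coins and consider the run in which every answer is $\mathrm E_\mu[\psi_0]$. It determines at most $T$ functions $\psi_1$ and a hypothesis $h$, all independent of $F$. By Markov's inequality, all of them have correlation at most $1/T$ in magnitude with $F$, except with probability $(T+1)T^{-2}\le2/T$. When this happens, the actual run is the one considered, and $h$ has error at least $1/2-1/(2T)$. □

**Fact 8** ([11, Lemma 3]). *Let $f$ be Boolean, let $\bar\mu$ be a center, and let $0<\gamma\le c$. Let $\mu=\bar\mu+\Delta$ with $\Delta$ uniform in $[-\gamma,\gamma]^n$. For $\alpha,\beta>0$ and $d\ge1$, the probability that some $V\subseteq U$ with $|U|\le d$ satisfy $|\hat f_\mu(U)|\ge\beta$ and $|\hat f_\mu(V)|\le\alpha$ is at most $\alpha^{1/2}\beta^{-5/2}(2/\gamma)^{2d}$.*

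**Fact 9** ([11, Theorems 6 and 8]; see also [8] for DNFs). *For all $s,\epsilon$ there are $d=O(\log(s/\epsilon))$ and $\beta=(\epsilon/s)^{O(1)}$ with the following property. Suppose we are given $\mu\in Q$ and the nonzero coefficients of a polynomial $p$ of degree at most $d$, with $|\hat p_\mu(S)-\hat f_\mu(S)|\le\beta$ whenever $|S|\le d$. Then, with probability $1-\delta$, we can find a hypothesis of error at most $\mathrm{opt}+\epsilon$. If $f$ is an $s$-term DNF, we can find one of error at most $\epsilon$. The time is polynomial in $n$, $s/\epsilon$, $\log(1/\delta)$ and the number of coefficients.*

In the upper bounds, we take $d$ and $\beta$ from Fact 9, choose a radius $\gamma$, and set
$$\alpha=\tfrac13(\delta/32)^2(\beta/2)^5(\gamma/2)^{4d}.$$
Let $v(f,\mu)=(\hat f_\mu(S))_{|S|\le d}$. Call a vector $v$ *$\lambda$-bad* if some $V\subseteq U$ with $|U|\le d$ satisfy $|v_U|\ge\beta-\lambda$ and $|v_V|\le\alpha+\lambda$. Changing each coordinate of a $\lambda$-bad vector by at most $\lambda'$ leaves it $(\lambda+\lambda')$-bad. Since $2\alpha\le\beta/2$, Fact 8 gives
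$$\Pr_{\Delta\in[-\gamma,\gamma]^n}\big[v(f,\bar\mu+\Delta)\text{ is }2\alpha\text{-bad}\big]\le\delta/32.\tag{2}$$

**Lemma 10.** *If $v(f,\mu)$ is not $0$-bad, the hypotheses of Fact 9 can be found with probability $1-\delta/2$ in time $\mathrm{poly}(n,s/\epsilon,1/\alpha)$.*

*Proof.* We use the greedy feature construction of [11]. Keep $\varnothing$. For each kept set of size less than $d$, examine all its one-element extensions. Estimate coefficients to within $\alpha/4$, and keep a set if its estimate has magnitude at least $\alpha/2$. The estimates are statistical queries of polynomial cost, because $|\chi_{S,\mu}|\le(2/\sqrt c)^d$.

By Parseval's identity, at most $1+16/\alpha^2$ sets are kept. If $|U|\le d$ and $|\hat f_\mu(U)|\ge\beta$, every subset of $U$ has a coefficient of magnitude greater than $\alpha$, so $U$ is kept by induction. The estimates on the kept sets are therefore a valid input to Fact 9. □

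Below, *measure* means the uniform probability measure on $[-\gamma,\gamma]^n$. A *random list* consists of $M$ independent draws from it.

**Lemma 11.** *Let $\mathcal E$ be a finite family of sets, each of measure at most $\delta/16$. With probability at least $1-|\mathcal E|e^{-\delta M/16}$, each set contains at most $\delta M/4$ entries of a random list.*

*Proof.* By the Chernoff bound, a given set fails with probability at most $(e/4)^{\delta M/4}\le e^{-\delta M/16}$. □

### 1.6 Balancing a tree against a list

Let $n,k,b,K$ be as in Theorem 1, with $K$ nonempty. Put $N=\lceil\log^3n\rceil$ and fix an ordered set $S$ of $N$ variables. A node $u$ at depth $\ell$ is an assignment to the first $\ell$ of them. Let $\mathbf 1_u$ be the indicator of the corresponding subcube, and define its moment vector
$$w_u=\big(\mathrm E_\mu[\mathbf 1_u(x)\,x^V]\big)_{\mu\in K,\ V\subseteq S,\ |V|\le k}.$$
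This vector has dimension $D\le2^b(N+1)^k$. Put $W=(N+1)D$.

> **Construction: Balanced tree.**
>
> 1. Begin with the root open.
> 2. For $\ell=1,\dots,N$:
>
>    (a) Replace every open node by its two children, which are open.
>
>    (b) While more than $W$ nodes are open, find distinct sets $X,Y$ of open nodes with $\big\|\sum_{u\in X}w_u-\sum_{u\in Y}w_u\big\|_\infty\le2^{-N}$. Close the nodes of $X\setminus Y$ as leaves labeled $1$, and those of $Y\setminus X$ as leaves labeled $-1$.
> 3. Close the remaining nodes as leaves labeled $1$. Call the resulting function $f_S$.

**Lemma 12.** *The construction can be carried out, and its tree has at most $2^b(\log n)^{10k}$ leaves. For every $\mu\in K$, the part of $f_S$ of degree at most $k$ has $L_2(\mathcal D_\mu)$ norm at most $n^{-k}$.*

*Proof.* Open nodes are disjoint subcubes, so every subset sum of their vectors lies in $[-1,1]^D$. Divide this cube into $2^{(N+1)D}=2^W$ boxes of side $2^{-N}$. When more than $W$ nodes are open, two distinct subsets have sums in the same box. So step 2(b) is possible, and each execution closes at least one node.

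Each level has at most $2W$ nodes. For large $n$, the number of leaves is therefore at most
$$2NW\le2^{b+1}(N+1)^{k+2}\le2^b(\log n)^{10k}.$$

Fix $\mu\in K$ and $V\subseteq S$ with $|V|\le k$. Step 2(b) is executed at most $2NW$ times, and the leaves closed in one execution contribute at most $2^{-N}$ to $|\mathrm E_\mu[f_S\,x^V]|$. The leaves of step 3 have total probability at most $W(1-c/2)^N$. Hence
$$|\mathrm E_\mu[f_S\,x^V]|\le3NW(1-c/2)^N.$$
The monomial coefficients of $\chi_{V,\mu}$ have total magnitude at most $(2/\sqrt c)^k$. The norm in the lemma is thus at most
$$(N+1)^k(2/\sqrt c)^k\cdot3NW(1-c/2)^N=2^{O(\log^2n)-\Omega(\log^3n)}\le n^{-k}.\qquad\square$$

*Proof of Theorem 1.* We place these trees on the sets of a Nisan–Wigderson design [15]. Choose a prime $p\in[n/(2N),n/N]$. For large $n$, we have $p\ge\sqrt n\ge N$. Identify $[N]\times\mathbb F_p$ with a subset of $[n]$. The graphs on $[N]$ of the polynomials over $\mathbb F_p$ of degree at most $k$ form $p^{k+1}\ge n^{k/2}$ sets of size $N$. Any two share at most $k$ elements. Let $F=f_S$ for a uniformly chosen graph $S$.

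Fix $\mu\in K$ and $\phi$ with $|\phi|\le1$. The parts $f_S^{>k}$ of degree greater than $k$ have disjoint Fourier supports and norm at most 1. Bessel's inequality gives $\sum_S\langle\phi,f_S^{>k}\rangle_\mu^2\le1$. With Lemma 12 and Cauchy–Schwarz,
$$\mathrm E_S|\langle\phi,f_S\rangle_\mu|\le n^{-k/4}+n^{-k}\le n^{-k/5}.\qquad\square$$

### 1.7 Learning DNF from a short list

*Proof of Theorem 2.* Take $\gamma=c$, so that $1/\alpha=\mathrm{poly}(s/\epsilon\delta)$. Choose an integer $w=O(\log(s/\alpha))$ with $2\sqrt{s(1-c/2)^w}\le\alpha/2$.

Given an $s$-term DNF $f$, let $f'$ be the result of deleting its terms with more than $w$ literals. At every $\mu\in Q$ we have $\|f-f'\|_2\le\alpha/2$, so no coefficient changes by more than $\alpha/2$.

The function $f'$ has at most $sw$ variables. Given a center $\bar\mu$, round its coordinates on those variables toward zero to multiples of $\alpha\sqrt c/(2sw)$, and set the others to zero. Call the resulting center $\bar\mu'$. By (1), for every $\Delta\in[-c,c]^n$,
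$$\|v(f,\bar\mu+\Delta)-v(f',\bar\mu'+\Delta)\|_\infty\le\alpha.\tag{3}$$

The pair $(f',\bar\mu')$ is specified by $O(sw\log(nsw/\alpha))=O(s\log^2(ns/\epsilon\delta))$ bits. For each such pair, put into $\mathcal E$ the set of $\Delta$ for which $v(f',\bar\mu'+\Delta)$ is $\alpha$-bad. By (2), Lemma 11 applies. If $C$ is large enough, then with probability at least $1-e^{-s}$ none of these sets contains more than $\delta M/4$ entries.

For such a list, (3) shows that for all $f$ and $\bar\mu$, at most a $\delta/4$ fraction of the entries make $v(f,\bar\mu+\Delta)$ $0$-bad. Lemma 10 applies to all other entries. □

## 2 Part II: Agnostic learning

### 2.1 Preliminaries

For vectors in $\mathbb R^n$, $\|\cdot\|$ denotes the Euclidean norm. We write $\|\cdot\|_A$ and $\langle\cdot,\cdot\rangle_A$ for the norm and inner product on the coordinates in $A$.

The first step is to estimate all the biases from part of a single example. The proof is the usual analysis of least squares over a finite set.

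**Lemma 13.** *Let $n$ be sufficiently large, let $b\ge1$, and let $K$ be $b$-simple. There are a partition $[n]=A\cup B$ with $|B|\ge n/3$ and a map $m:\{-1,1\}^A\to Q$ such that, for every $\mu\in K$,*
$$\Pr_{x\sim\mathcal D_\mu}\big[\|m(x_A)-\mu\|>13\sqrt b\,\big]\le e^{-b}.$$

*Proof.* Let $\mathcal C$ be the covering set. Put each coordinate in $A$ independently with probability $1/2$. If $u$ is a difference of two points of $\mathcal C$, then $\sum_i u_i^4\le4\|u\|^2$. Hoeffding's inequality gives
$$\Pr_A\big[\|u\|_A^2<\|u\|^2/4\big]\le e^{-\|u\|^2/32}.$$
Summing over the differences with $\|u\|\ge8\sqrt b$ gives at most $4^be^{-2b}<0.55$. Also, $\Pr[|B|<n/3]=o(1)$. So we can fix a partition with $|B|\ge n/3$ such that every difference satisfies
$$\|u\|\le\max\{8\sqrt b,\ 2\|u\|_A\}.\tag{4}$$

Let $m(x_A)$ be a point of $\mathcal C$ nearest to $x$ in $\|\cdot\|_A$. Fix $\mu\in K$, and $\nu\in\mathcal C$ with $\|\mu-\nu\|\le\sqrt b$. By Hoeffding's inequality, except with probability $2^be^{-2b}\le e^{-b}$,
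$$\langle x-\mu,\nu'-\nu\rangle_A\le2\sqrt b\,\|\nu'-\nu\|_A\qquad\text{for all }\nu'\in\mathcal C.$$
Suppose this holds, and put $u=m(x_A)-\nu$. Expanding $\|x-\nu-u\|_A^2\le\|x-\nu\|_A^2$ gives
$$\|u\|_A^2\le2\langle x-\mu,u\rangle_A+2\langle\mu-\nu,u\rangle_A\le6\sqrt b\,\|u\|_A.$$
By (4), $\|u\|\le12\sqrt b$. The triangle inequality finishes the proof. □

### 2.2 Intuition

Smoothing exposes a parity of $\log n$ variables by giving it low-degree coefficients of inverse-polynomial size. Its entire low-degree part is also polynomially small, even pointwise. An adversary who knew $\mu$ could erase that part by flipping very few labels. For a fixed distribution, this is the connection between approximate resilience and agnostic learning found by Dachman-Soled et al. [7].

Our adversary does not know $\mu$, so the target uses $m(x_A)$ in its place. On a typical coordinate this estimate is off by $O(\sqrt{b/n})$, which may be only slightly below a constant. That accuracy is enough. We erase all terms up to degree $\Omega(\log s)$, so whatever remains at low degree is a product of $\Omega(\log s)$ estimation errors. Its size is $(b/n)^{\Omega(\log s)}$.

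### 2.3 Construction

Fix a constant $\theta\in(0,1)$ with $(4/c)^\theta(1-c/2)\le1-c/4$, and put $\eta_t=(1-c/4)^t$. For $m\in Q$ and a set $S$ of size $t\ge1$, define the *trimmed parity*
$$P_{S,m}(x)=\frac1{1+\eta_t}\sum_{V\subseteq S,\ |V|>\theta t}\ \prod_{i\in V}(x_i-m_i)\prod_{i\in S\setminus V}m_i.$$

**Lemma 14.** *For every $x$, we have $|P_{S,m}(x)|\le1$. A random sign with mean $P_{S,m}(x)$ differs from $x^S$ with probability at most $\eta_t$.*

*Proof.* The sum over all $V\subseteq S$ equals $x^S$. The omitted terms have total magnitude at most
$$\sum_{|V|\le\theta t}2^{|V|}(1-c)^{t-|V|}\le(4/c)^{\theta t}\sum_{V\subseteq S}(c/2)^{|V|}(1-c)^{t-|V|}=\big((4/c)^\theta(1-c/2)\big)^t\le\eta_t.$$
Therefore $x^SP_{S,m}(x)$ lies between $(1-\eta_t)/(1+\eta_t)$ and $1$. The probability of disagreement is $(1-x^SP_{S,m}(x))/2\le\eta_t$. □

> **Construction: Hidden parity.**
>
> Input: a partition $[n]=A\cup B$, a map $m:\{-1,1\}^A\to Q$, and an integer $1\le t\le|B|$.
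>
> 1. Fix disjoint groups $G_1,\dots,G_t\subseteq B$, each of size $L=\lfloor|B|/t\rfloor$.
> 2. Choose $i_j\in G_j$ uniformly and independently, and let $S=\{i_1,\dots,i_t\}$.
> 3. Independently for each $x$, choose $F(x)\in\{-1,1\}$ with mean $P_{S,m(x_A)}(x)$.

### 2.4 Analysis of the construction

**Lemma 15.** *Suppose $\mu\in Q$ satisfies $\Pr_\mu[\|m(x_A)-\mu\|^2>\Gamma]\le p$, where $\Gamma\ge0$. Put*
$$\rho=\frac{2(t+\Gamma)}{\theta|B|},\qquad\xi=2^t\rho^{\theta t/2}+p.$$
*Then every $\phi:\{-1,1\}^n\to[-1,1]$ satisfies*
$$\mathrm E_{S,x_A}\Big|\mathrm E_{x_B}\big[\phi(x)P_{S,m(x_A)}(x)\big]\Big|\le\xi,\tag{5}$$
$$\mathrm E_F|\langle\phi,F\rangle_\mu|\le\xi+(1-c/2)^{n/2}.\tag{6}$$

*Proof.* We may assume $\rho\le1$, since otherwise both bounds are trivial. Fix $x_A$ such that $u=\mu-m(x_A)$ has $\|u\|^2\le\Gamma$. We work with functions of $x_B$, and write $y_i=x_i-m_i(x_A)$.

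The Gram matrix of $(y_i)_{i\in G_j}$ is $\mathrm{diag}(\sigma_i^2)+u_{G_j}u_{G_j}^{\top}$. Its operator norm is at most $1+\|u\|_{G_j}^2$.

Let $J\subseteq[t]$ with $|J|>\theta t$. The groups are independent, so the Gram matrix of the $L^{|J|}$ products $\prod_{j\in J}y_{i_j}$ is the Kronecker product of these matrices. Since $\phi(x_A,\cdot)$ has norm at most 1,
$$\mathrm E_S\Big\langle\phi(x_A,\cdot),\prod_{j\in J}y_{i_j}\Big\rangle^2\le\prod_{j\in J}\frac{1+\|u\|_{G_j}^2}{L}\le\Big(\frac{|J|+\Gamma}{|J|L}\Big)^{|J|}\le\rho^{\theta t}.$$
The second step is the inequality of arithmetic and geometric means. The third uses $L\ge|B|/(2t)$.

The trimmed parity is a combination of at most $2^t$ such products, with coefficients of magnitude at most 1. So for this $x_A$, the expectation over $S$ in (5) is at most $2^t\rho^{\theta t/2}$. The remaining values of $x_A$ contribute at most $p$. This proves (5).

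Given $S$, the rounding in step 3 adds to the correlation a mean-zero term of variance at most $\sum_x\mathcal D_\mu(x)^2\le(1-c/2)^n$. This proves (6). □

*Proof of Theorem 3.* Apply the construction with the partition and map of Lemma 13, and with $t=\lfloor\log s\rfloor\ge\frac12\log s$. By Lemma 14, each flip probability is at most $\eta_t$, which is at most $s^{-a}$ if $a$ is small.

For every $\mu\in K$, Lemma 15 applies with $\Gamma=169b$ and $p=e^{-b}$. Since $t\le b$, we have $\rho\le1020b/(\theta n)$. If $a$ is small enough, then $b\le an$ implies
$$2\rho^{\theta/2}\le(b/n)^{\theta/4}\qquad\text{and}\qquad(b/n)^{\theta/20}\le1/3.$$
Also, $e^{-b}$ and $(1-c/2)^{n/2}$ are both at most $n^{-t}$, because $b\ge\log^2n$ and $t\le\log n$. Hence
$$\mathrm E_F|\langle\phi,F\rangle_\mu|\le3(b/n)^{\theta t/4}\le(b/n)^{\theta t/5}.$$
So $F$ is $T$-hard for $T=(n/b)^{\theta t/15}\ge s^{(\theta/30)\log(n/b)}$. □

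**Learning from diversity.** The second model in [11] mixes the product distributions along a segment of equal biases. There, trees of depth $O(\log n)$ are learned exactly in polynomial time. A segment in $Q$ is $\log^2n$-simple for large $n$. By the triangle inequality, a target that is $T$-hard at every point of the segment satisfies the same correlation bound under the mixture. Theorem 3 therefore shows that pointwise noise of rate $n^{-\Omega(1)}$ raises the SQ complexity of that problem to $n^{\Omega(\log n)}$.

### 2.5 The matching upper bound

There are too many Boolean functions for the union bound of Section 1.7. However, a labeled sample from $\mathcal D_{\bar\mu}$ determines the low-degree coefficients of $f$ at most nearby means, by importance sampling. Such a sample can serve as the description of $f$. The following lemma is a version, uniform over targets, of the channel resolvability phenomenon of Han and Verdú [9].

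**Lemma 16.** *Fix $s,\epsilon,\delta,\gamma$, and hence $d,\beta,\alpha$. Let $\mathcal M$ be a finite set of centers, let $G\subseteq[-\gamma,\gamma]^n$ have measure at least $1-\delta/64$, and let $\Lambda\ge1$. Suppose that, whenever $\bar\mu\in\mathcal M$, $\Delta\in G$ and $\mu=\bar\mu+\Delta$,*
$$\Pr_{x\sim\mathcal D_\mu}\big[\mathcal D_\mu(x)>\Lambda\,\mathcal D_{\bar\mu}(x)\big]\le\alpha^2/16.\tag{7}$$
*Put $q=\lceil2^{11}\Lambda(n+1)^d/(\alpha^2\delta)\rceil$, and let*
$$M\ge\frac{16}\delta\big((n+1)q+\ln|\mathcal M|+n\big).$$
*With probability at least $1-e^{-n}$, a random list of length $M$ has the following property. For every Boolean $f$ and every $\bar\mu\in\mathcal M$, at most $\delta M/2$ entries $\Delta$ make $v(f,\bar\mu+\Delta)$ $\alpha$-bad.*

We prove the lemma in Appendix A and apply it now.

*Proof of Theorem 4.* Take $\gamma=\frac c2\sqrt{b/n}$, and let $G$ be the whole cube $[-\gamma,\gamma]^n$. For any center,
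$$\mathrm E_\mu\Big[\frac{\mathcal D_\mu(x)}{\mathcal D_{\bar\mu}(x)}\Big]=\prod_i\Big(1+\frac{\Delta_i^2}{1-\bar\mu_i^2}\Big)\le e^{\gamma^2n/c}\le2^{b/2}.$$
By Markov's inequality, (7) holds with $\Lambda=16\alpha^{-2}2^{b/2}$.

Let $\mathcal M$ consist of the centers whose coordinates are multiples of $\alpha\sqrt c/n$. Then $\ln|\mathcal M|=O(n\log(n/\alpha))$. Both $\log(1/\alpha)$ and $d\log(n+1)$ are $O(\log^2(ns/\epsilon\delta))$. So Lemma 16 requires a list of length only
$$2^{b/2+O(\log^2(ns/\epsilon\delta))},$$
which is at most $2^b$ if $C$ is large. Fix a list of length $2^b$ with the property in that lemma.

Given any center $\bar\mu$, round it toward zero to $\bar\mu'\in\mathcal M$. By (1), if $v(f,\bar\mu+\Delta)$ is $0$-bad, then $v(f,\bar\mu'+\Delta)$ is $\alpha$-bad. This happens for at most a $\delta/2$ fraction of the list. Lemma 10 handles the other entries. The time bound follows from $1/\alpha\le\delta^{-2}(s/\epsilon)^{O(\log(2n/b))}$. □

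### 2.6 The threshold for a random list

*Proof of Theorem 5.* For $A\subseteq[n]$, put $\iota_A(\Delta,x)=\sum_{i\in A}\log(1+\Delta_ix_i)$. Then $\mathcal D_\Delta(x)/\mathcal D_0(x)=2^{\iota_{[n]}(\Delta,x)}$. When $\Delta$ is uniform in $[-c,c]^n$ and $x\sim\mathcal D_\Delta$, the summands are independent and bounded, and each has mean $I$.

(a) Take $\gamma=c$, $s=n$ and $\epsilon=\delta=1/n$. Then $\alpha=n^{-O(1)}$ and $d=O(\log n)$. Let $\mathcal M=\{0\}$ and $\Lambda=2^{n(I+R)/2}$. By Hoeffding's inequality, the left side of (7) has average $e^{-\Omega(n)}$ over $\Delta$. So for large $n$, the set $G$ on which (7) holds has measure at least $1-\delta/64$. Lemma 16 requires $\Lambda\cdot2^{O(\log^2n)}\le2^{Rn}$ entries. Lemma 10 then gives the learner.

(b) We use Shannon's threshold decoder [17]. Choose a constant $\zeta>0$ with $R+2\zeta<(1-\zeta)I$. Let $B$ be a set of $\lfloor\zeta n\rfloor$ coordinates and let $A$ be its complement. Define $m(x_A)$ to be the first entry $\Delta'$ of the list with $\iota_A(\Delta',x)\ge(R+\zeta)n$, or $0$ if there is none.

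Draw the list, a uniform entry $\Delta$, and $x\sim\mathcal D_\Delta$. By Hoeffding's inequality, $\Delta$ fails the test with probability $e^{-\Omega(n)}$. Any other entry $\Delta'$ is independent of $x$ and has $\mathrm E[2^{\iota_A(\Delta',x)}]=1$. It therefore passes with probability at most $2^{-(R+\zeta)n}$. By the union bound, $\Pr[m(x_A)\ne\Delta]=e^{-\Omega(n)}$.

By Markov's inequality, with probability $1-o(1)$ over the list, all but a $1/n$ fraction of the entries have decoding error probability $e^{-\Omega(n)}$. Apply the Hidden parity construction with $t=\lfloor\log n\rfloor$. At each of these entries, Lemma 15 holds with $\Gamma=0$, $p=e^{-\Omega(n)}$ and $\rho=O((\log n)/n)$. The bound (6) is then $n^{-\Omega(\log n)}$. Lemma 14 bounds the flip probabilities. □

## 3 Conclusions

The two smoothed learning theorems of [11] rest on the same structural lemma, but they need very different amounts of randomness. For PAC learning, the number of possible perturbations must roughly exceed the size of the target. For agnostic learning, one example must not be enough to estimate the perturbation well.

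Three questions remain open here. We have not determined the SQ complexity of PAC learning inside the $O(\log\log n)$ window around $\log s$. Our lists are random, and a deterministic construction of polynomial length for DNFs would be interesting. Finally, outside the SQ model we rule out polynomial time only conditionally, and we do not obtain the exponent $\log(n/b)$.

## A Proof of Lemma 16

For $\bar\mu\in\mathcal M$ and $\mu=\bar\mu+\Delta$, let $\omega_\Delta(x)$ be the ratio $\mathcal D_\mu(x)/\mathcal D_{\bar\mu}(x)$ if this is at most $\Lambda$, and $0$ otherwise. For a sequence $Y=((x^{(j)},y^{(j)}))_{j\le q}$ of labeled points, define the vector $\tilde v(Y,\bar\mu,\Delta)$ by
$$\tilde v_S=\frac1q\sum_{j=1}^qy^{(j)}\chi_{S,\mu}(x^{(j)})\,\omega_\Delta(x^{(j)})\qquad(|S|\le d).$$
Let $E_{Y,\bar\mu}$ be the set of $\Delta$ such that either $\Delta\notin G$ or $\tilde v(Y,\bar\mu,\Delta)$ is $(3\alpha/2)$-bad. Let $\mathcal E$ consist of those sets $E_{Y,\bar\mu}$ whose measure is at most $\delta/16$.

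This family is defined before the list is drawn, and it has at most $|\mathcal M|\,2^{(n+1)q}$ members. By Lemma 11, with probability at least $1-e^{-n}$, each member contains at most $\delta M/4$ entries. Fix such a list. Then fix any $f$ and any $\bar\mu\in\mathcal M$.

Say that $Y$ is *accurate at* $\Delta$ if $\|\tilde v(Y,\bar\mu,\Delta)-v(f,\bar\mu+\Delta)\|_\infty\le\alpha/2$. Draw the points of $Y$ independently from $\mathcal D_{\bar\mu}$ and label them by $f$. For $\Delta\in G$, (7) and Cauchy–Schwarz give
$$|\mathrm E[\tilde v_S]-\hat f_\mu(S)|\le\alpha/4.$$
Moreover,
$$\mathrm{Var}[\tilde v_S]\le\frac1q\,\mathrm E_{\bar\mu}[\chi_{S,\mu}^2\,\omega_\Delta^2]\le\frac\Lambda q\,\mathrm E_\mu[\chi_{S,\mu}^2]=\frac\Lambda q.$$
By Chebyshev's inequality and a union bound over $S$, the sample $Y$ is inaccurate at $\Delta$ with probability at most $16\Lambda(n+1)^d/(q\alpha^2)\le\delta/128$.

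Let $Z_Y$ be the set of $\Delta\in G$ at which $Y$ is inaccurate. The measure of $Z_Y$, plus the fraction of the list lying in $Z_Y$, has expectation at most $\delta/64$. Fix $Y$ for which both quantities are at most $\delta/64$.

If $\Delta\in E_{Y,\bar\mu}\cap G$ and $\Delta\notin Z_Y$, then $v(f,\bar\mu+\Delta)$ is $2\alpha$-bad. By (2), the measure of $E_{Y,\bar\mu}$ is at most
$$\delta/32+\delta/64+\delta/64=\delta/16.$$
So $E_{Y,\bar\mu}$ belongs to $\mathcal E$, and it contains at most $\delta M/4$ entries.

Finally, any entry that makes $v(f,\bar\mu+\Delta)$ $\alpha$-bad lies in $E_{Y,\bar\mu}\cup Z_Y$. There are at most $\delta M/4+\delta M/64\le\delta M/2$ such entries. □

## B Proof of Theorem 6

Fix $k$, let $r$ be large, and put $n=r^2$. In each case we construct a distribution over circuits that predicts each $k$-junta on $r$ variables with probability at least $0.85$. The circuits have size $n^{O(1)}$, with an exponent independent of $k$.

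This distribution need not be efficiently samplable. There are at most $r^k2^{2^k}$ juntas. By Hoeffding's inequality and a union bound, some collection of $2^{\lceil\log r\rceil}$ circuits drawn from the distribution has average success at least $3/4$ on every junta. We hardwire that collection and choose a member at random.

**Case (i).** Let $K_n=\{\mu^1,\dots,\mu^M\}$. Use the first $\ell=\lceil\log M\rceil$ variables as an address, and assign a distinct address $u_j$ to each $j$. Under $\mathcal D_{\mu^j}$, this address has probability at least $p=(c/2)^\ell=n^{-O(1)}$. We run the learner with $\epsilon=p/20$.

Among the other variables, fix $r$ disjoint blocks of length $N=\lceil\log^2n\rceil$. Order the assignments to block $i$ lexicographically. Let $z_{j,i}(x)$ be $1$ on the shortest initial segment having probability at least $1/2$ under $\mathcal D_{\mu^j}$, and $-1$ elsewhere. This function has a decision tree with at most $N+1$ leaves. Under $\mathcal D_{\mu^j}$, it is within $(1-c/2)^N=n^{-\omega(1)}$ of a fair sign.

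Given $k$-juntas $g_1,\dots,g_M$, define
$$f(x)=g_j\big(z_{j,1}(x),\dots,z_{j,r}(x)\big)\quad\text{when the address is }u_j,$$
and let $f(x)=1$ at unused addresses. This is a tree of size at most $2M(N+1)^k$. That is at most $n$ for large $n$, because $M\le n/(\log n)^{\omega(1)}$.

Let $\mathcal G$ be any distribution on $k$-juntas, and draw $g_1,\dots,g_M$ independently from it. By averaging, we can fix an index $j$ and all the juntas other than $g_j$ so that the learner succeeds at $\mu^j$ with probability at least $0.9$. Here the probability is over $g_j\sim\mathcal G$, the examples and the learner's coins.

We turn a uniform example $(z,g_j(z))$ into an example of $f$ as follows. First draw an address from $\mathcal D_{\mu^j}$.

- If it is not $u_j$, draw the rest of the point from $\mathcal D_{\mu^j}$ and label it using the fixed juntas.
- If it is $u_j$, draw two versions of each block $i$, conditioned on $z_{j,i}=1$ and on $z_{j,i}=-1$. Draw the unused coordinates from $\mathcal D_{\mu^j}$. Select the version of block $i$ indicated by $z_i$, and attach the label $g_j(z)$.

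Treat the test point in the same way, with its address forced to be $u_j$. All the draws are independent of the circuit's input, so they can be hardwired, along with the learner's coins and advice. The circuit only selects blocks, runs the learner and evaluates the hypothesis.

Each simulated point is within $n^{-\omega(1)}$ of its intended distribution in total variation. A successful hypothesis has error at most $\epsilon/p=1/20$ conditioned on the address $u_j$. The circuit therefore predicts correctly with probability at least $0.9\cdot0.95-o(1)\ge0.85$, on average over $\mathcal G$. Since $\mathcal G$ was arbitrary, the minimax theorem gives one distribution over circuits that achieves $0.85$ for every junta.

**Case (ii).** Let $K_n$ be $b$-simple with $b=o(n)$. We may assume $b\ge\log^2n$. Take $A$, $B$ and $m$ from Lemma 13, and put $t=\lfloor(\log n)/k\rfloor$. Form the groups $G_1,\dots,G_t$ of Section 2.3. From each group, draw a uniformly random sequence of $r$ distinct elements. Let $S_i$ contain the $i$th element of each sequence. The sets $S_1,\dots,S_r$ are disjoint, and each is distributed like the set $S$ in Lemma 15.

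Given $x$, let $z_1,\dots,z_r$ be independent signs with means $P_{S_i,m(x_A)}(x)$. For a $k$-junta $g$, define a random target $F$ by drawing such a $z$ independently for each $x$ and setting $F(x)=g(z)$. This target is independent of $\mu$.

By Lemma 14, $F(x)$ differs from $g(x^{S_1},\dots,x^{S_r})$ with probability at most $k\eta_t=o(1)$. The latter function is a tree of size at most $2^{kt}\le n$. So $\mathrm E[\mathrm{opt}]=o(1)$, and the learner predicts the label of a fresh point with probability at least $0.89-o(1)$. The training and test points are all distinct except with probability $e^{-\Omega(n)}$. We may therefore regard $z$ as drawn afresh for each of them.

Condition on $\mu$, the sets $S_i$, and $x_A$. The pairs $(x_{S_i},z_i)$ are then independent. Apply (5) with $\phi=1$, $\Gamma=169b$ and $p=e^{-b}$. Since $\rho=o(1)$ and $t=\Theta(\log n)$, we obtain, uniformly over $\mu\in K_n$,
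$$\mathrm E_{S_i,x_A}\big|\mathrm E[z_i\mid S_i,x_A]\big|\le2^t\rho^{\theta t/2}+e^{-b}=n^{-\omega(1)}.$$
Thus, on average over the sets, $(x_A,z)$ is within $n^{-\omega(1)}$ in total variation of a pair in which $z$ is uniform and independent of $x_A$.

To construct the circuit, draw $\mu$ and the sets $S_i$. For each training or test point, draw $x_A$ and the unused coordinates from $\mathcal D_\mu$. For each $i$ and each sign, draw $x_{S_i}$ from its conditional distribution given $x_A$ and that value of $z_i$. If that value has probability zero, choose the block arbitrarily. Hardwire all these draws, along with the learner's coins and advice.

Given a uniform $z$, the circuit assembles $x$ by selecting blocks. It passes on the label $g(z)$ for each training point, runs the learner, and evaluates the hypothesis at the assembled test point. Over polynomially many points, the total simulation error is $n^{-\omega(1)}$. For every $g$, the prediction is therefore correct with probability at least $0.89-o(1)\ge0.85$. □
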